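\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}[theorem]{Example}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\U}{\mathbb U}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\Ch}{\mathsf C}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Robustness to Incorrect Priors in\\
Average Cost Control of Partially Observed Contractive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regular the observation channel must be to guarantee that a stable plant forgets its prior under the average cost criterion. The state space is bounded, and every action contracts the Wasserstein distance by a factor $\theta<1$. The cost is bounded and uniformly continuous in the state, and the channel is bounded and uniformly continuous in relative entropy. Let $\kappa$ be the upper limit, as $\delta\to0$, of $\log(1/\delta)$ times the largest Chernoff information between the observation laws of two states at distance at most $\delta$. If $\kappa<\log(1/\theta)$, the optimal average cost does not depend on the prior and one policy is optimal for all priors. Moreover, filters started from any two priors, even mutually singular ones, merge in time average under every policy. Conversely, for every $\theta$ and every finite $\kappa\ge\log(1/\theta)$ there is such a system for which weak continuity in the prior, robustness and empirical consistency all fail. The constant in the threshold cannot be improved even within the class of scalar linear plants with a scalar nonlinear sensor in additive Gaussian noise.
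\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

Let $(\X,d)$ be a complete separable metric space with $d\le1$, and let $\Y$ and $\U$ be standard Borel spaces. The initial state $X_0$ has a prior $P\in\mathcal P(\X)$. Given the past, the observation, the action and the next state are generated by
\[
Y_t\sim Q_{X_t}:=Q(\cdot|X_t),\qquad U_t=\gamma_t(Y_{[0,t]}),\qquad X_{t+1}\sim\T(\cdot|X_t,U_t).
\]
Here $Q$ and $\T$ are Borel kernels, and the policy $\gamma=(\gamma_t)$ is a sequence of Borel maps. Expectation is denoted by $E_P^\gamma$, or by $E_x^\gamma$ when $P=\delta_x$. For a Borel cost $c:\X\times\U\to[0,1]$ and $\beta\in(0,1)$, put
\[
J_T(P,\gamma)=E_P^\gamma\sum_{t<T}c(X_t,U_t),\qquad
J_\beta(P,\gamma)=E_P^\gamma\sum_{t\ge0}\beta^tc(X_t,U_t),
\]
and $J_\infty(P,\gamma)=\limsup_T J_T(P,\gamma)/T$. A star denotes the infimum over policies.

Kara and Y\"uksel \cite{KY} posed three problems about priors. They gave positive answers for the discounted cost when $\T$ is weakly continuous, $Q$ is continuous in total variation, $c$ is continuous and $\U$ is compact. For the average cost they gave a counterexample to continuity, built on the unstable plant $X_{t+1}=2X_t$. They pointed to ergodicity of the controlled filter as the difficulty, and left this case for future work. Its three problems read as follows.

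\medskip
\noindent\textbf{Problem P1: Continuity.} Does weak convergence $P_n\to P$ imply $J_\infty^*(P_n)\to J_\infty^*(P)$?

\noindent\textbf{Problem P2: Robustness.} Does a controller designed for an incorrect prior achieve nearly the optimal average cost under the true one?

\noindent\textbf{Problem P3: Empirical consistency.} If $\widetilde P_n$ is the empirical measure of $n$ independent samples from $P$, does $J^*_\infty(\widetilde P_n)\to J^*_\infty(P)$ almost surely?
\medskip

One might expect positive answers once the plant is stable and the observations are noisy. We study exactly this situation. Write $W_1$ for the Wasserstein distance of order one and $D$ for relative entropy.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item[(a)] For some $\theta\in(0,1)$ and all $x,x',u$, we have $W_1(\T(\cdot|x,u),\T(\cdot|x',u))\le\theta\,d(x,x')$.
\item[(b)] The modulus $\omega(\delta)=\sup\{D(Q_x\|Q_{x'}):d(x,x')\le\delta\}$ is finite at $\delta=1$ and tends to $0$ as $\delta\downarrow0$.
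\item[(c)] The cost $c(x,u)$ is uniformly continuous in $x$, uniformly over $u$.
\end{itemize}
\end{assumption}

Assumption \ref{as} is in force throughout. It allows discrete process noise, or none, and it requires no continuity in the action. It turns out not to be sufficient. The deciding quantity is the \emph{roughness} of the channel,
\begin{equation}\label{kappa}
\kappa=\limsup_{\delta\downarrow0}\ \log\frac1\delta\ \sup_{d(x,x')\le\delta}\Ch(Q_x,Q_{x'}),
\qquad
\Ch(p,q)=-\log\inf_{0\le\alpha\le1}\int dp^{1-\alpha}dq^{\alpha},
\end{equation}
where $\Ch$ is the Chernoff information. We prove the following.

\begin{itemize}
\item Suppose $\kappa<\log(1/\theta)$. Then the filter forgets its prior in time average, uniformly over priors and policies (Theorem \ref{filter}). The function $J^*_\infty$ is constant, and one policy is optimal for every prior (Theorem \ref{value}). A belief feedback law keeps its worst case average cost guarantee when it is started from any incorrect prior (Theorem \ref{feedback}).
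\item If $\omega$ satisfies a Dini condition, which forces $\kappa=0$, then every policy that is average optimal for one prior is average optimal for all priors (Theorem \ref{dini}).
\item For every $\theta$ and every finite $\kappa\ge\log(1/\theta)$, equality included, there is a system for which P1, P2 and P3 all have negative answers (Theorem \ref{counter} and Proposition \ref{nonrobust}).
\item For scalar linear plants with finitely many actions and a scalar sensor in Gaussian noise, $J^*_\infty$ can depend on the prior with $\kappa/\log(1/\theta)$ arbitrarily close to $1$ (Theorem \ref{scalar}).
\end{itemize}

The threshold is exact for the class of systems with given $\theta$ and $\kappa$. An individual system above it may still forget its prior.

\begin{exmp}\label{gauss}
Let $Y_t=h(X_t)+V_t$, where the noise is standard Gaussian and $h$ is bounded and uniformly continuous. Then
\begin{equation}\label{gaussC}
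\Ch(Q_x,Q_{x'})=-\log\int\sqrt{dQ_x\,dQ_{x'}}=\tfrac14D(Q_x\|Q_{x'})=\tfrac18\|h(x)-h(x')\|^2 .
\end{equation}
So Assumption \ref{as}(b) holds, and the condition $\kappa<\log(1/\theta)$ becomes
\[
\limsup_{\delta\downarrow0}\ \log\frac1\delta\ \sup_{d(x,x')\le\delta}\|h(x)-h(x')\|^2<8\log\frac1\theta .
\]
Every H\"older sensor satisfies this, whatever its gain. Theorem \ref{scalar} shows that the number $8$ is optimal.
\end{exmp}

The next two subsections review related work and collect supporting results. Section \ref{sec:value} treats the dependence of the optimal cost on the prior, Section \ref{sec:robust} treats robustness, and Section \ref{sec:emp} treats learned priors. Three technical proofs are in the appendices.

\subsection{Literature review}

McDonald and Y\"uksel \cite{MY} bounded the average loss from an incorrect prior by the span of $J_\infty^*$. They assumed filter stability, and that the true prior is absolutely continuous with respect to the design prior. Constancy of $J^*_\infty$ has mostly been derived from the average cost optimality equation. Borkar \cite{Bo} and Borkar and Budhiraja \cite{BB} use couplings in which two copies of the state meet, and Hsu \cite{Hs} gives a recent criterion for finite state spaces.

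The closest control result is due to Demirci, Kara and Y\"uksel \cite{DKY}. They solve the optimality equation on a compact space when $\T$ is Lipschitz in total variation with a sufficiently small constant, and they deduce robustness under a further filter stability assumption. Their condition implies Assumption \ref{as}(a) and needs no regularity of the channel. It excludes plants such as a linear system driven by discrete noise, whose laws from different initial states can stay mutually singular forever. We allow such plants, and we prove filter stability instead of assuming it.

Without control, Tong and van Handel \cite{TvH} proved filter stability by asymptotic coupling, when the squared Hellinger distances between the coupled observations are summable. This corresponds to our Dini regime. Near the threshold that sum diverges. Filter stability can fail for an ergodic signal, as Kaijser \cite{Ka} showed for noiseless observations. Examples with noisy observations were given by van Handel \cite{vH} and, for infinite dimensional models, by Rebeschini and van Handel \cite{RvH}. We take from \cite{Ka,RvH} the device of a sign symmetry that the observations cannot detect. Our first counterexample combines it with a tree code, in the spirit of \cite{Sc}. The second uses a recursion for Bhattacharyya parameters, as in polar coding \cite{Ar}, and a renormalization resembling that of \cite{DGT}.

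A related borderline arises for $g$-measures. Berger, Conache, Johansson and \"Oberg \cite{BCJO}, following \cite{JOP}, prove uniqueness when $\limsup_n\sqrt n\,\mathrm{var}_n\log g<2$, and ask whether there is a critical constant. We use their idea of coupling over blocks that grow by a factor $R$ and succeed with probability above $1/R$. Two further ingredients are needed here. Lemma \ref{chernoff} gives the exact exponent of the success probability, where a Hellinger estimate can lose a factor of two. Proposition \ref{key} handles a controller with unbounded memory, whose two copies cannot be coupled again once they have seen different observations. Our results concern hidden states and do not settle the question of \cite{BCJO}.

\subsection{Filters, a coupling and some supporting results}

By Assumption \ref{as}(b) the measures $Q_x$ are equivalent. They therefore have a jointly Borel density $q(x,y)\in(0,\infty)$ with respect to one of them. For a prior $P$ and a policy, define the predictor $\bar\pi^P_t$ and the filter $\pi_t^P$ by
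\[
\bar\pi_0^P=P,\qquad \pi_t^P(dx)\propto q(x,Y_t)\,\bar\pi_t^P(dx),\qquad
\bar\pi_{t+1}^P=\int\T(\cdot|x,U_t)\,\pi_t^P(dx).
\]
On the null set where the normalizer is infinite, put $\pi_t^P=\bar\pi_t^P$. The recursion is then defined for every observation sequence. When $P$ is the true prior, it gives the laws of $X_t$ conditional on $Y_{[0,t-1]}$ and on $Y_{[0,t]}$.

The \emph{continuation} of a policy after $y\in\Y^s$ is obtained by fixing the first $s$ observations at $y$ and renumbering time. Put $\F_s=\sigma(X_{[0,s]},Y_{[0,s-1]})$. Given $\F_s$, the future is the system started at $X_s$ under the continuation policy.

By \cite[Corollary 5.22]{Vi}, optimal couplings for a continuous cost can be chosen measurably in their marginals. Fix such a coupling of $\T(\cdot|x,u)$ and $\T(\cdot|x',u)$ for the cost $d$. Given priors $P,P'$ and a policy, start a pair $(X_t,X_t')$ from $P\otimes P'$ and move it by this coupling, using the common action $U_t=\gamma_t(Y_{[0,t]})$. We consider two laws for this \emph{pair process}:
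\[
\bP:\ Y_t\sim Q_{X_t},\qquad\qquad \bP':\ Y_t\sim Q_{X'_t}.
\]
Under $\bP$, the process $(X,Y)$ is the system with prior $P$. Under $\bP'$, the process $(X',Y)$ is the system with prior $P'$. Let $\HH_t=\F_t\vee\sigma(X'_{[0,t]})$, $d_t=d(X_t,X'_t)$ and
\[
\Lambda_{s,t}=\prod_{s\le j<t}\frac{q(X'_j,Y_j)}{q(X_j,Y_j)} .
\]
Then $\theta^{-t}d_t$ is a supermartingale, and $d\bP'/d\bP=\Lambda_{0,t}$ on $\HH_t$. The chain rule and Markov's inequality give
\begin{equation}\label{KL}
D(\bP|_{\HH_T}\,\|\,\bP'|_{\HH_T})\le D_T:=\sum_{t<T}\big(\omega(\theta^{t/2})+\omega(1)\theta^{t/2}\big)=o(T).
\end{equation}
It follows that an incorrect prior predicts the \emph{observations} well on most windows of a fixed length.

\begin{lemma}\label{window}
Fix $P,P',\gamma$, a multiple $T$ of an integer $H\ge1$, and Borel functions $\chi_t=\chi_t(Y_{[0,t]})\in[0,1]$. Let $\widehat\chi_i(Y_{[0,iH-1]})$ be the expectation of $\sum_{iH\le t<(i+1)H}\chi_t$ when the system is restarted at time $iH$ from $\bar\pi^{P'}_{iH}$ under the continuation policy. Then
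\[
\Big|E_P^\gamma\sum_{t<T}\chi_t-E_P^\gamma\sum_{i<T/H}\widehat\chi_i\Big|\le\sqrt{HTD_T}.
\]
\end{lemma}

\begin{proof}
Let $K_i$ be the relative entropy between the laws, under the priors $P$ and $P'$, of the observations in window $i$ given the earlier ones. The chain rule, data processing and \eqref{KL} give $\sum_iE_P^\gamma K_i\le D_T$. By Pinsker's inequality, the difference in the lemma is at most $H\sum_iE_P^\gamma\sqrt{K_i}$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

The next two lemmas bound the overlap of $\bP$ and $\bP'$ from below. They are proved in Appendix \ref{app:overlap}.

\begin{lemma}\label{chernoff}
For every $\eta\in(0,1)$ there is a continuous $\psi:\mathbb R\to(0,1]$ with $\psi(\ell)\le\min(1,e^\ell)$ such that, for all equivalent probability measures $p,q$ and all $\ell\in\mathbb R$,
\[
\int\psi\Big(\ell+\log\frac{dq}{dp}\Big)\,dp\ \ge\ \big(1-(1+\eta)\Ch(p,q)\big)\,\psi(\ell).
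\]
\end{lemma}

\begin{lemma}\label{blocks}
Suppose $\kappa<\log(1/\theta)$. There are $\vartheta\in(\theta,1)$, $q_0\in(0,1)$ and integers $R\ge2$, $n_*\ge1$ with the following property. Put $n_0=0$ and $O_0=\{d_{n_*}\le\vartheta^{n_*}\}$. For $k\ge1$ put $n_k=n_*R^{k-1}$ and
\[
O_k=\big\{d_t\le R\vartheta^t\text{ for }n_k\le t<n_{k+1},\ \ d_{n_{k+1}}\le\vartheta^{n_{k+1}}\big\}.
\]
Let $\Omega_k=\min(1,\Lambda_{n_k,n_{k+1}})1_{O_k}$. Then, for all priors and policies,
\[
\bE\,\Omega_0\ge q_0,\qquad \bE[\Omega_k\mid\HH_{n_k}]\ge 4/R\quad\text{on }O_{k-1}\quad(k\ge1).
\]
\end{lemma}

\section{Dependence of the Optimal Average Cost on the Prior}\label{sec:value}

We begin with the counterexamples, and then show that none exists below the threshold.

\subsection{Rough channels}

\begin{theorem}\label{counter}
Let $\theta\in(0,1)$, $1\le a<\infty$ and $\eps\in(0,\frac12)$. There is a system satisfying Assumption \ref{as}, with compact $\X$, two actions, uncontrolled dynamics and $\kappa=a\log(1/\theta)$, such that:
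\begin{itemize}
\item[(i)] $J^*_\infty(\delta_x)\le\eps$ for every $x$.
\item[(ii)] Some prior $\mu$ has $J_\infty^*(\mu)=\frac12$, while almost surely all of its empirical measures satisfy $J^*_\infty(\widetilde\mu_n)\le\eps$. In particular, $J_\infty^*$ is not weakly continuous.
\item[(iii)] Some states $x,x'$ satisfy $E_xW_1(\pi_t^{\delta_x},\pi_t^{\delta_{x'}})\ge1-2\eps$ for all $t$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The system.} Let $\X$ consist of the sign sequences $x=(x_0,x_1,\dots)$, with $d(x,x')=\theta^{\min\{j:x_j\ne x_j'\}}$. At each step an independent fair sign is placed in front: $X_{t+1}=(\xi_{t+1},X_t)$. This gives Assumption \ref{as}(a). Let $\U=\{\pm1\}$ and $c(x,u)=1_{\{u\ne x_0\}}$.

Put $C_m=\frac am+\frac2{m\log(m+1)}$ for $m\ge1$, take $C_0\ge C_1$, and let $b_n=\exp(-\sum_{m<n}C_m)$. For $n\ge1$ we have $b_n=O(e^{-C_0}n^{-a}\log^{-2}(n+1))$. We may therefore choose $C_0$ so large that $\sigma=\sum_{n\ge1}b_n$ satisfies $\sum_{k\ge1}\sigma^k\le\eps$.

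Call $x_jx_{j+1}$ the $j$th link of $x$. Define a vector $h(x)$ whose coordinates are indexed by the finite sign words. For each $j\ge0$, its entry at the word $(x_0x_1,\dots,x_jx_{j+1})$ is $2\sqrt{C_j-C_{j+1}}$. All other entries are zero. The observation is $h(X_t)$ plus independent standard Gaussian noise in each coordinate.

We have $h(-x)=h(x)$. If the links of $x$ and $x'$ first differ at index $m$, then $\|h(x)-h(x')\|^2=8C_m$. Formula \eqref{gaussC} remains valid for shifts in $\ell^2$. Since $d(x,x')=\theta^n$ with $n\ge1$ forces $m=n-1$, Assumption \ref{as}(b) holds and $\kappa=a\log(1/\theta)$.

Let $e_t(P)$ be the least probability of error in guessing the first coordinate of $X_t$ from $Y_{[0,t]}$. The dynamics are uncontrolled, so $J_T^*(P)=\sum_{t<T}e_t(P)$, and one policy attains this for all $T$.

\emph{Known initial state.} A path from $x$ up to time $t$ is determined by the links created at times $1,\dots,t$. Suppose two paths have different new links exactly at times $t_1<\dots<t_k$, and put $t_{k+1}=t+1$. At a time $s\in[t_i,t_{i+1})$, the links of their states first differ at index $s-t_i$. The Hellinger affinity of the two laws of $Y_{[0,t]}$ is therefore $\prod_{i=1}^kb_{t_{i+1}-t_i}$. This affinity bounds the probability that the false path is at least as likely as the true one. Summing over the false paths gives
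\[
e_t(\delta_x)\le\sum_{k\ge1}\sigma^k\le\eps ,
\]
which proves (i). The filter from $-x$ is the mirror image of the filter from $x$. Testing both against the $1$-Lipschitz function $1_{\{x_0=1\}}$ gives an expected distance of at least $1-2e_t(\delta_x)$. This proves (iii).

\emph{Finitely many initial states.} Let $x'\ne\pm x$, and let their links first differ at index $m$. Compare a path from $x$ with a path from $x'$, now allowing $k=0$. The affinity above acquires the factor $b_{m+t_1}/b_m$. Its sum over all paths from $x'$ and over all $t$ is at most $\sigma/(b_m(1-\sigma))$. Hence the sum at time $t$ tends to zero.

So if $P$ has finite support containing no pair $\{x,-x\}$, maximum likelihood identifies $X_0$ with probability tending to one. For such $P$,
\begin{equation}\label{atoms}
e_t(P)=\sum_xP(\{x\})\,e_t(\delta_x)+o(1).
\end{equation}
Almost surely this applies to all empirical measures of the uniform law $\mu$, and these converge weakly to $\mu$. Under $\mu$ itself, reversing all signs preserves the joint law of states and observations, so $e_t(\mu)=\frac12$. This proves (ii).
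\end{proof}

This system satisfies the hypotheses of the discounted theorems of \cite{KY}, after identifying $\X$ with a Cantor set and $\Y$ with $[0,1]$. Its sensor has infinitely many coordinates. With feedback, one coordinate is enough to reach the same constant.

\begin{theorem}\label{scalar}
Let $a_*>1$ and $\eps\in(0,\frac12)$. There are $\theta\in(0,1)$, a compact set $\X\subset[0,1]$ with the Euclidean metric, a finite set $\U\subset\mathbb R$, a continuous $h:\X\to\mathbb R$ and a continuous cost with the following properties. The system
\[
X_{t+1}=\theta X_t+U_t+W_t,\qquad Y_t=h(X_t)+V_t,
\]
with i.i.d.\ two-valued $W_t$ and independent standard Gaussian $V_t$, satisfies Assumption \ref{as} and has $\kappa\le a_*\log(1/\theta)$. Its optimal average cost is at most $\eps$ for one prior and equals $\frac12$ for another.
\end{theorem}

In this construction the controller writes its estimates into the state, and the sensor signals when one of them is wrong. The proof is in Appendix \ref{app:scalar}.

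\subsection{Below the threshold}

The main step shows that extremal long-run behavior seen from one initial state can be reproduced from every initial state, for a random time of large mean.

A \emph{scheme} $z=(\gamma,\varphi)$ consists of a policy and Borel functions $\varphi_t:\X\times\Y^{t+1}\to[-1,1]$ that are $1$-Lipschitz in the state. Its score is
\[
S_t=\sum_{j<t}\varphi_j(X_j,Y_{[0,j]}).
\]
Continuations of schemes are defined as for policies. Let $\Z$ be a nonempty class of schemes closed under continuation, and put $M_T(\Z)=\sup\{E_x^zS_T:x\in\X,\ z\in\Z\}$. For every scheme in the class, $E[S_{s+T}-S_s\mid\F_s]\le M_T$. Thus $M_T$ is subadditive, and
\[
r=r(\Z):=\lim_TM_T/T=\inf_TM_T/T\in[-1,1].
\]
For $\eps,B>0$ and an integer $N\ge1$, define
\[
\tau=N\wedge\min\{t:S_t<(r-\eps)t-B\}.
\]
Then $\tau\ge1$, and looking at time $\tau-1$ gives
\begin{equation}\label{Stau}
S_\tau\ge(r-\eps)\tau-B-2 .
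\end{equation}

\begin{prop}\label{key}
Suppose $\kappa<\log(1/\theta)$, and fix $\Z$. For every $\eps\in(0,1)$ there is $B$, and then for every $A$ there are $N$ and $T_0$, such that the following holds. Let $T\ge T_0$, $z\in\Z$ and $E_x^zS_T\ge rT-1$. Then there are events $G_s\in\F_s$ with $E_x^z\sum_{s<T}1_{G_s^c}\le\eps T$ such that, on $G_s$, the continuation $z'$ of $z$ after $Y_{[0,s-1]}$ satisfies
\[
E_{x'}^{z'}\tau\ge A\qquad\text{for every }x'\in\X .
\]
\end{prop}

Since $M_T\ge rT$, a pair $(x,z)$ as in the proposition exists for every $T$.

\begin{proof}
Take the constants of Lemma \ref{blocks}. Put $\lambda=\eps q_0/(3R^2)$ and $\delta=\eps\lambda/2$.

\emph{Step 1: most windows have nearly maximal score.}
Choose $\ell$ with $M_\ell\le(r+\delta/2)\ell$, and let $L=m\ell$ for an integer $m\ge4/\delta^2$. Split a window of length $L$ into $m$ blocks. The block scores minus their conditional means are orthogonal, with variances at most $\ell^2$. Write $\varphi_j$ for $\varphi_j(X_j,Y_{[0,j]})$, set $\varphi_j=0$ for $j<0$, and define
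\[
\bar\varphi_t=\frac1L\sum_{t-L<j\le t}\varphi_j,\qquad f_t=(r-\bar\varphi_t)_+ .
\]
Then $E(\bar\varphi_t-r)_+\le\delta/2+m^{-1/2}\le\delta$ for $t\ge L-1$.

The sums of $\bar\varphi_t$ and of $\varphi_t$ over any interval differ by at most $L$. Using $f_t=(\bar\varphi_t-r)_++r-\bar\varphi_t$ and $E_x^zS_T\ge rT-1$, we obtain
\begin{equation}\label{fsmall}
E_x^z\sum_{t<T}f_t\le\delta T+3L+1 .
\end{equation}
We also have, on every path,
\begin{equation}\label{pathwise}
S_{s+t}-S_s\ge rt-\sum_{s\le j<s+t}f_j-L .
\end{equation}
Set $B=L+2n_*+R/(1-\vartheta)$. Given $A$, choose $K\ge1$ with $2^{K-1}q_0n_*/R\ge A$, and set $N=n_K$.

\emph{Step 2: good starting times.}
We adapt Garsia's proof of the maximal ergodic inequality \cite{Ga}. Define $v_T=0$ and
\[
v_t=\big(E[f_t-\lambda+v_{t+1}\mid\F_t]\big)_+ .
\]
The conditional expectations are computed from the kernels, so they are defined at every history. Considering the cases $v_t>0$ and $v_t=0$ gives
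\[
v_t+\lambda1_{\{v_t>0\}}\le E[f_t+v_{t+1}\mid\F_t].
\]
Summing yields $\lambda E_x^z\sum_{t<T}1_{\{v_t>0\}}\le E_x^z\sum_{t<T}f_t$. Let $G_s=\{v_s=0\}$ for $s\le T-N$, and $G_s=\emptyset$ otherwise. By \eqref{fsmall},
\[
E_x^z\sum_{s<T}1_{G_s^c}\le\eps T/2+(3L+1)/\lambda+N .
\]
This is at most $\eps T$ for $T\ge T_0$, with $T_0$ independent of $(x,z)$.

\emph{Step 3: transfer to another state.}
Fix a history in $G_s$, and renumber time so that $s$ becomes $0$. Run the pair process from $(X_0,x')$ under the continuation $z'$. We keep evaluating $f_t$ and $v_t$ along the fixed past and the new path of $(X,Y)$. Then $v_0=0$, $v_t\ge0$, and $\bE[f_t-\lambda+v_{t+1}\mid\HH_t]\le v_t$ for $t<N$.

For $k<K$ let $F_k=\sum_{n_k\le t<n_{k+1}}f_t$. Define
\[
w_0=1,\qquad w_{k+1}=w_k\,\Omega_k\,1_{\{F_k\le\eps n_{k+1}/(2R)\}},\qquad p_k=\bE w_k,\qquad m_k=p_kn_{k+1}.
\]
The weight $w_j$ is $\HH_{n_j}$-measurable and $w_{j+1}\le w_j$. Therefore
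\[
\bE[w_jF_j]\le\lambda m_j+\bE[w_jv_{n_j}]-\bE[w_{j+1}v_{n_{j+1}}].
\]
Summing over $j\le k$ gives $\bE[w_kF_k]\le\lambda\sum_{j\le k}m_j$. By Markov's inequality and the choice of $\lambda$,
\begin{equation}\label{loss}
\bE\big[w_k1_{\{F_k>\eps n_{k+1}/(2R)\}}\big]\le\frac{2q_0}{3Rn_{k+1}}\sum_{j\le k}m_j .
\end{equation}

For $k=0$, Lemma \ref{blocks} and \eqref{loss} give $p_1\ge q_0/2$, so $m_1\ge q_0m_0=q_0n_*$. We claim that $m_{k+1}\ge2m_k$ for $1\le k<K$. If this holds at all smaller positive indices, then
\[
\sum_{j\le k}m_j\le m_1/q_0+2m_k\le3m_k/q_0 .
\]
The right side of \eqref{loss} is then at most $2p_k/R$. As $w_k$ vanishes outside $O_{k-1}$, Lemma \ref{blocks} gives $p_{k+1}\ge4p_k/R-2p_k/R$, which proves the claim. Consequently $Np_K=m_K/R\ge A$.

On $\{w_K>0\}$, for all $t\le N$ we have
\[
\sum_{j<t}f_j\le\eps t+n_*,\qquad \sum_{j<t}d_j\le n_*+R/(1-\vartheta).
\]
By \eqref{pathwise} and the Lipschitz property, the score along $(X',Y)$ is at least $(r-\eps)t-B$ for all $t\le N$. Its stopping time thus equals $N$. Finally, $w_K\le\Lambda_{0,N}$ implies $\bP'(w_K>0)\ge p_K$. Hence $E^{z'}_{x'}\tau\ge Np_K\ge A$.
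\end{proof}

We first apply the proposition to the errors of an incorrect filter. Let $\Z_0$ be the class of schemes for which there is a prior $P'$ with
\[
\int\varphi_t(x,y_{[0,t]})\,\pi_t^{P'}(dx)=0\qquad\text{for all $t$ and all }y_{[0,t]} .
\]
This class is closed under continuation, with $P'$ replaced by its predictor.

\begin{theorem}\label{filter}
Suppose that Assumption \ref{as} holds and $\kappa<\log(1/\theta)$. Then $M_T(\Z_0)=o(T)$, and
\begin{equation}\label{merge}
\lim_{T\to\infty}\ \sup_{P,P',\gamma}\ \frac1T\sum_{t<T}E_P^\gamma\,W_1(\pi_t^P,\pi_t^{P'})=0 .
\end{equation}
\end{theorem}

\begin{proof}
Clearly $r=r(\Z_0)\ge0$. Suppose $r>0$, and take $0<\eps<r/7$. Apply Proposition \ref{key} with $A=(B+2)/\eps$, and fix an integer $H\ge N/\eps$. Choose a multiple $T\ge T_0$ of $H$ with $\sqrt{HTD_T}\le\eps T$. Take $(x,z)$ as in the proposition, and let $P'$ be a prior associated with $z$.

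Call $(y,x')\in\Y^s\times\X$ \emph{bad} if the continuation $z'$ after $y$ has $E_{x'}^{z'}[S_\tau-(r-2\eps)\tau]<0$. This is a Borel condition. Let
\[
\chi_s=\bar\pi_s^{P'}\{x':(Y_{[0,s-1]},x')\text{ is bad}\}.
\]
By \eqref{Stau}, $\chi_s=0$ on $G_s$, so $E_x^z\sum_{s<T}\chi_s\le\eps T$. Lemma \ref{window} then provides a window $i$ and a past observation sequence with $\widehat\chi_i\le2\eps H$.

Restart the system at that point from $\bar\pi_{iH}^{P'}$, under the continuation of $z$. In this system the filter is correct. Hence $ES_H=0$, and the expected number of times $s<H$ at which the history and the current state form a bad pair is at most $2\eps H$.

Divide time into consecutive stretches. From a pair that is not bad, run until the time $\tau$ of the current continuation. From a bad pair, advance one step. Let $\sigma\in[H,H+N]$ be the first endpoint at or after $H$. Given the past, the expected increment of $S_t-(r-2\eps)t$ is nonnegative on a stretch of the first kind, and at least $-2$ on one of the second. Therefore
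\[
(r-2\eps)H\le(r-2\eps)E\sigma\le ES_\sigma+4\eps H\le N+4\eps H\le5\eps H .
\]
This contradicts $\eps<r/7$. So $r=0$.

Since $\X$ is separable, $W_1$ is the supremum of differences of integrals over a countable family of $1$-Lipschitz functions. For each $y_{[0,t]}$, let $f$ be the first member of the family with $\int f\,d(\pi_t^P-\pi_t^{P'})\ge W_1(\pi_t^P,\pi_t^{P'})-2^{-t}$. Put $\varphi_t=f-\int f\,d\pi_t^{P'}$. This defines a scheme in $\Z_0$, and $E_P^\gamma\varphi_t=E_P^\gamma\int f\,d(\pi_t^P-\pi_t^{P'})$. The sum in \eqref{merge} is thus at most $M_T(\Z_0)+2$.
\end{proof}

Filter stability compares two beliefs along one trajectory. To compare optimal costs, we must also show that the best performance is reachable from every initial state. This follows from a second use of Proposition \ref{key}, with a score that the controller can observe.

\begin{theorem}\label{value}
Suppose that Assumption \ref{as} holds and $\kappa<\log(1/\theta)$. There is a constant $\rho$ such that:
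\begin{itemize}
\item[(i)] $J_\infty^*(P)=\rho$ for every $P$. Moreover, $J_T^*(P)/T\to\rho$ as $T\to\infty$ and $(1-\beta)J_\beta^*(P)\to\rho$ as $\beta\uparrow1$, both uniformly in $P$.
\item[(ii)] Under every prior and policy, $\liminf_T\frac1T\sum_{t<T}c(X_t,U_t)\ge\rho$ almost surely.
\item[(iii)] There is one policy $\gamma^*$ under which this average converges to $\rho$ almost surely for every prior, and $J_T(P,\gamma^*)/T\to\rho$ uniformly in $P$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\underline J_T=\inf_{x,\gamma}J_T(\delta_x,\gamma)$ and $\overline J_T=\inf_\gamma\sup_xJ_T(\delta_x,\gamma)$. We claim that $\underline J_T/T$ and $\overline J_T/T$ have a common limit $\rho$.

The claim is preserved by scaling and by uniform limits of the cost. The functions
\[
c_j(x,u)=\inf_{x'}\{c(x',u)+j\,d(x,x')\}
\]
are Borel, take values in $[0,1]$, are $j$-Lipschitz in $x$, and converge uniformly to $c$. To prove the claim we may therefore assume that $c$ is $1$-Lipschitz in $x$.

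For a policy and a prior $P'$, let $\widehat c_t=\int c(x,U_t)\,\pi_t^{P'}(dx)$ be the believed cost. The functions $\pm(c(\cdot,U_t)-\widehat c_t)$ define schemes in $\Z_0$. Fix $\eps\in(0,1)$, and use Theorem \ref{filter} to choose $\ell$ with $M_\ell(\Z_0)\le\eps\ell$. Rounding a bounded stopping time $\tau$ up to a multiple of $\ell$ gives
\begin{equation}\label{calib}
E_x^\gamma\sum_{t<\tau}\big(c(X_t,U_t)-\widehat c_t\big)\le\eps E_x^\gamma\tau+2\ell .
\end{equation}

Let $\Z_1$ consist of the schemes with $\varphi_t=-\widehat c_t$, over all policies and priors. It is closed under continuation, and $|M_T(\Z_1)+\underline J_T|\le M_T(\Z_0)$. Hence $\underline J_T/T\to\rho:=-r(\Z_1)$.

Apply Proposition \ref{key} to $\Z_1$ with $A=(B+2+2\ell)/\eps$. Some $G_s$ is nonempty, so there is a scheme $z'\in\Z_1$ with $E_x^{z'}\tau\ge A$ for every $x$. By \eqref{Stau} and \eqref{calib},
\[
E_x^{z'}\sum_{t<\tau}c(X_t,U_t)\le(\rho+3\eps)\,E_x^{z'}\tau\qquad\text{for every }x .
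\]
The score of $z'$ depends only on the observations. So the controller can run $z'$ until $\tau$, erase its memory, and repeat. Summing over the cycles that start before $T$ gives $\overline J_T\le(\rho+3\eps)(T+N)$. This proves the claim.

Return to a general cost, and divide time into blocks of lengths $1,2,3,\dots$. On block $j$, let $\gamma^*$ start afresh a policy with $\sup_xJ_j(\delta_x,\gamma)\le\overline J_j+1$. The conditional mean cost of that block is at least $\underline J_j$ under every policy, and at most $\overline J_j+1$ under $\gamma^*$. The centered block costs are martingale differences bounded by $j$. Since $\sum_jj^2/j^4<\infty$, their partial sums are $o(j^2)$ almost surely. This gives (ii), (iii) and the undiscounted statements in (i). The discounted statement follows from $J_\beta(P,\gamma)=(1-\beta)\sum_{T\ge1}\beta^{T-1}J_T(P,\gamma)$.
\end{proof}

\section{Robustness}\label{sec:robust}

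At or above the threshold, an arbitrarily small error in the prior can make every optimal design almost as bad as possible.

\begin{prop}\label{nonrobust}
In the system of Theorem \ref{counter}, for every $x$ there are priors $P_n\to\delta_x$ weakly with the following property. Average optimal policies for $P_n$ exist, and each such policy $\gamma$ has $J_\infty(\delta_x,\gamma)\ge1-\eps$, although $J_\infty^*(\delta_x)\le\eps$.
\end{prop}

\begin{proof}
Take $x^n\to x$ with $x^n\ne\pm x$, and let $P_n=(1-\frac1n)\delta_{x^n}+\frac1n\delta_{-x}$. The Bayes rule is optimal at every horizon, so it is average optimal and $J_\infty^*(P_n)=\limsup_TJ_T^*(P_n)/T$.

Fix $n$, an average optimal $\gamma$, and a sequence of horizons attaining this upper limit. Along the sequence, $J_T(P_n,\gamma)-J_T^*(P_n)=o(T)$. By \eqref{atoms}, the nonnegative excess costs of $\gamma$ at the two atoms are then both $o(T)$. Thus $J_T(\delta_{-x},\gamma)\le\eps T+o(T)$ along the sequence. The sign symmetry gives $J_T(\delta_x,\gamma)+J_T(\delta_{-x},\gamma)=T$, which completes the proof.
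\end{proof}

Below the threshold we first consider separated controllers. A \emph{belief feedback law} is a Borel map $g:\mathcal P(\X)\to\U$. Let $g^{P'}$ be the policy $U_t=g(\pi_t^{P'})$. The worst case guarantee of $g$ under correct initialization is
\[
\rho(g)=\inf_{H\ge1}\ \sup_P\ J_H(P,g^P)/H .
\]

\begin{theorem}\label{feedback}
Suppose that Assumption \ref{as} holds and $\kappa<\log(1/\theta)$. Every belief feedback law satisfies
\[
\limsup_{T\to\infty}\ \sup_{P,P'}\ J_T(P,g^{P'})/T\le\rho(g).
\]
If $g_\beta$ are belief feedback laws such that $g_\beta^P$ is $\beta$-discount optimal for every $P$, then
\[
\lim_{\beta\uparrow1}\ \sup_{P,P'}\ \big(J_\infty(P,g_\beta^{P'})-J_\infty^*(P)\big)=0 .
\]
\end{theorem}

Such laws $g_\beta$ exist if, in addition, $\U$ is compact, $c$ is continuous and $\T$ is weakly continuous \cite{FKZ}.

\begin{proof}
By \eqref{merge} and the Lipschitz approximation of $c$, the expected sums of the true costs and of the believed costs $\widehat c_t$ differ by $o(T)$, uniformly in $P$ and $P'$. Apply Lemma \ref{window} with $\chi_t=\widehat c_t$, rounding $T$ up to a multiple of $H$. Each $\widehat\chi_i$ has the form $J_H(\nu,g^\nu)$ for some prior $\nu$. Letting $T\to\infty$ and then minimizing over $H$ proves the first assertion.

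Put $v(P)=J_\beta(P,g_\beta^P)=J^*_\beta(P)$. Under correct initialization,
\[
Ec(X_t,U_t)=Ev(\bar\pi_t)-\beta Ev(\bar\pi_{t+1}).
\]
Summing over $t<H$ and letting $H\to\infty$ gives $\rho(g_\beta)\le(1-\beta)\sup_Pv(P)$. By Theorem \ref{value}, the right side tends to $\rho$.
\end{proof}

Optimality under $P'$ constrains a general policy only on observation sequences that are typical for $P'$. A slightly stronger condition on the channel lets us drop all restrictions on the policy. It holds for the H\"older sensors of Example \ref{gauss}.

\begin{theorem}\label{dini}
Suppose that Assumption \ref{as} holds and $\int_0^1\omega(\delta)\,d\delta/\delta<\infty$. Then $\kappa=0$, and a policy that is average optimal for one prior is average optimal for every prior.
\end{theorem}

\begin{proof}
We have $\frac12\omega(\delta)\log(1/\delta)\le\int_\delta^{\sqrt\delta}\omega(s)\,ds/s\to0$. Since $\Ch(p,q)\le D(p\|q)$, this gives $\kappa=0$. The integral condition also gives $\sup_TD_T<\infty$.

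Let $\gamma$ be optimal for $P'$, and run the pair process from $P\otimes P'$. By Theorem \ref{value}(ii) and optimality, $\frac1T\sum_{t<T}c(X'_t,U_t)\to\rho$ in $\bP'$-probability. For $F\in\HH_T$, data processing in \eqref{KL} gives $\bP(F)\log(1/\bP'(F))\le D_T+\log2$. So the same convergence holds in $\bP$-probability. As $\bE d_t\to0$, Assumption \ref{as}(c) lets us replace $X_t'$ by $X_t$. Hence $J_\infty(P,\gamma)=\rho$.
\end{proof}

\section{Implications for Empirical Learning}\label{sec:emp}

For the class of systems considered here, empirical consistency has the same threshold as continuity and filter stability.

\begin{theorem}
Fix $\theta\in(0,1)$ and $\kappa_0\in[0,\infty)$. Consider all systems that satisfy Assumption \ref{as} with this $\theta$ and have $\kappa\le\kappa_0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\kappa_0<\log(1/\theta)$.
\item[(ii)] For every such system, $J_\infty^*$ is constant.
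\item[(iii)] For every such system, $J_\infty^*$ is weakly continuous.
\item[(iv)] For every such system and every $P$, $J_\infty^*(\widetilde P_n)\to J_\infty^*(P)$ almost surely.
\item[(v)] For every such system, the filters merge as in \eqref{merge}.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (i) implies (ii) and (v) by Theorems \ref{value} and \ref{filter}, and (ii) implies (iii) and (iv). If (i) fails, Theorem \ref{counter} with $a=1$ gives a system that violates (ii)--(v).
\end{proof}

An empirical measure is singular with respect to every nonatomic prior, so results that assume absolute continuity do not apply to it. Theorems \ref{feedback} and \ref{dini} do apply, with $P'=\widetilde P_n$ and any sample size. In the system of Theorem \ref{counter}, by contrast, the learned model reports an optimal cost of at most $\eps$ at every sample size, while every policy actually costs $\frac12$.

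\section{Conclusion}

Contractive dynamics and a noisy continuous channel do not by themselves make average cost control insensitive to the prior. Under Assumption \ref{as}, the condition on $(\theta,\kappa)$ that guarantees this is exactly $\kappa<\log(1/\theta)$. The positive results give no convergence rate, and the filters are shown to merge only in time average. Unbounded metrics and channels with infinite relative entropy are not covered.

\appendix

\section{Proofs of the Overlap Estimates}\label{app:overlap}

\subsection{Proof of Lemma \ref{chernoff}}

We take $\psi(\ell)=(1+e^{-s\ell})^{-1/s}$ for a small $s>0$. Clearly $\psi(\ell)\le\min(1,e^\ell)$. With $\alpha=e^{-s\ell}/(1+e^{-s\ell})$,
\[
\psi(\ell+z)/\psi(\ell)=(1-\alpha+\alpha e^{-sz})^{-1/s}.
\]
Define
\[
\Delta_{s,\alpha}(z)=1-\alpha+\alpha e^z-(1-\alpha+\alpha e^{-sz})^{-1/s},\qquad
\Delta_{0,\alpha}(z)=1-\alpha+\alpha e^z-e^{\alpha z}.
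\]
Note that $\Delta_{0,1/2}(z)=\frac12(1-e^{z/2})^2$. Put $\delta=\eta/8$ and $\alpha'=(1-2\delta)\alpha+\delta$. We show that, for small $s$,
\begin{equation}\label{point}
\Delta_{s,\alpha}(z)\le\Delta_{0,\alpha'}(z)+\eta\,\Delta_{0,1/2}(z)\qquad(0\le\alpha\le1,\ z\in\mathbb R).
\end{equation}

Since $|\alpha-\alpha'|\le\delta$ and $\delta\le\alpha'\le1-\delta$,
\[
\Delta_{s,\alpha}(z)-\Delta_{0,\alpha'}(z)\le\delta|e^z-1|+\max(e^{\delta z},e^{(1-\delta)z}).
\]
The ratio of the right side to $\Delta_{0,1/2}(z)$ tends to $2\delta$ as $z\to\pm\infty$. So \eqref{point} holds for $|z|\ge K$, with $K$ independent of $s$ and $\alpha$.

The function $\alpha\mapsto\Delta_{0,\alpha}(z)$ is nonnegative and concave on $[0,1]$. Hence $\Delta_{0,\alpha}\le2\Delta_{0,1/2}$ and $\Delta_{0,\alpha'}\ge(1-2\delta)\Delta_{0,\alpha}$. Together these give
\[
\Delta_{0,\alpha}\le\Delta_{0,\alpha'}+\tfrac\eta2\Delta_{0,1/2}.
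\]
Moreover, $\Delta_{s,\alpha}(z)$ is real analytic in $(s,\alpha,z)$ near $[0,1]^2\times[-K,K]$ and vanishes to second order at $z=0$. The function $\Delta_{0,1/2}(z)/z^2$ is bounded away from zero on $[-K,K]$. For small $s$ we therefore have $\Delta_{s,\alpha}\le\Delta_{0,\alpha}+\frac\eta2\Delta_{0,1/2}$ on $[-K,K]$, for all $\alpha$. This proves \eqref{point}.

Now take $z=\log(dq/dp)$. Then $\int e^z\,dp=1$, and $\int\Delta_{0,\alpha}\,dp\le1-e^{-\Ch(p,q)}\le\Ch(p,q)$ for every $\alpha$. Integrating \eqref{point} proves the lemma. \qed

\subsection{Proof of Lemma \ref{blocks}}

Choose $\vartheta\in(\theta,1)$ and $\eta,a\in(0,1)$ with $(1+\eta)\kappa<a\log(1/\vartheta)$. Take $\psi$ from Lemma \ref{chernoff}, and an integer $R\ge2$ with $\psi(0)R^{-a}>5/R$. Then choose $n_*$ so that, for all $n\ge n_*$,
\[
(1+\eta)\sup_{d(x,x')\le R\vartheta^n}\Ch(Q_x,Q_{x'})\le\frac an,\qquad
\psi(0)\prod_{n\le t<Rn}\Big(1-\frac at\Big)\ge\frac5R,\qquad
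\Big(\frac\theta\vartheta\Big)^n\le\frac1R .
\]
This is possible by \eqref{kappa} and because the product tends to $R^{-a}$.

Let $n=n_k$ with $k\ge1$. Condition on $\HH_n$, on the event $d_n\le\vartheta^n$. Let $\zeta$ be the first $t\ge n$ with $d_t>R\theta^{t-n}\vartheta^n$. The maximal inequality for nonnegative supermartingales shows that $\zeta<\infty$ has conditional probability at most $1/R$. If $\zeta>Rn$, then $O_k$ occurs.

Put $\ell_t=\log\Lambda_{n,t\wedge\zeta}$. Lemma \ref{chernoff} gives $\bE[\psi(\ell_{t+1})\mid\HH_t]\ge(1-a/t)\psi(\ell_t)$. Therefore
\[
\bE[\Omega_k\mid\HH_n]\ge\bE[\psi(\ell_{Rn})\mid\HH_n]-1/R\ge4/R .
\]

For the first block, $\bP(O_0)\ge1-(\theta/\vartheta)^{n_*}\ge\frac12$. Also $\bE(\log\Lambda_{0,n_*})_-\le D_{n_*}+1$, because $\bE(\log\Lambda_{0,n_*})_+\le\bE\Lambda_{0,n_*}=1$. By Markov's inequality we may take $q_0=\frac14\exp(-4D_{n_*}-4)$. \qed

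\section{Proof of Theorem \ref{scalar}}\label{app:scalar}

\subsection{Construction}

\emph{Constants.} Choose $a>1$, $0<\eta<a-1$ and an integer $M\ge2$ such that $G=\sqrt{8a}+\sqrt{8\eta}$ satisfies
\begin{equation}\label{G}
G\big(\sqrt{1+2/M}+6/\sqrt M\big)\le\sqrt{8a_*}.
\end{equation}
Let $R>\max(M,4)$ be a power of two. For $1\le i\le R$, put $s_i(\ell)=0$ unless $M\le\ell<R$. In that range put
\[
s_i(\ell)=\sqrt{8a/\ell}\quad\text{if }i+\ell<R,\qquad s_i(\ell)=\sqrt{8\eta/\ell}\quad\text{otherwise}.
\]
Then $\frac18\sum_\ell s_i(\ell)^2\ge\eta\log(R/M)+(a-\eta)\log^+((R-i)/M)$. Since $a-\eta>1$, we can fix $R$ so large that
\begin{equation}\label{BC}
\sum_{i=1}^R\exp\Big(-\frac18\sum_\ell s_i(\ell)^2\Big)\le\Big(\frac MR\Big)^\eta\sum_{n\ge0}\Big(\frac M{\max(n,M)}\Big)^{a-\eta}\le\frac14 .
\end{equation}
Put $N_k=8R^k$ for $k\ge0$.

\emph{A clock.} For an integer $t\ne0$, let $o_t$ be the pair consisting of $t$ and its odd part, both reduced modulo $2R$. Put $o_0=(0,1)$. For every power of two $N$, the symbols $o_{t-2N+1},\dots,o_t$ determine $t$ modulo $2RN$. This is clear for $N=1$. For $N\ge2$, induction gives $t$ modulo $RN$. This locates the time $s\in(t-2N,t]$ with $s\equiv N\pmod{2N}$, and $o_s$ then gives $s$ modulo $2RN$. Extend these decoding rules arbitrarily to all strings of symbols.

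\emph{The plant.} An action consists of a sign called the \emph{guess}, a sign called the \emph{claim}, and a clock symbol. Number the actions $0,\dots,K-1$. Take $\theta<1/(2K)$ and $c_0=(1-\theta)/(2K-1)$. Identify action $i$ with the real number $2c_0i$, and let $W_t=c_0(1+\xi_{t+1})/2$ for independent fair signs $\xi_t$. The state space is the invariant Cantor set
\[
\X=\Big\{c_0\sum_{j\ge0}\theta^jx_j:\ x_j\in\{0,\dots,2K-1\}\Big\}.
\]
Digit $j$ of $X_t$ records $(\xi_{t-j},U_{t-j-1})$; this also defines these variables at earlier times. States that first differ at digit $n$ are at distance comparable to $\theta^n$.

The intended controller sends $o_{t+1}$ at time $t$. In the formula for $h_k$ below, only $t$ modulo $2RN_k$ matters, and we read it from the first $2N_k$ digits by the decoding rule. In $h_*$ and in the cost, $t$ modulo $8$ is read from the first digit. Each formula thus defines a time-invariant function of the state. The cost is $1$ if the guess differs from $\xi_{8\lfloor t/8\rfloor-8}$, and $0$ otherwise.

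\emph{The sensor.} Link $(k,j)$ is the product $L_{k,j}=\xi_{(j-1)N_k}\xi_{jN_k}$. Its claim is the one sent at time $(j+\frac32)N_k$, and these times are distinct for distinct links. Call the link \emph{false} if its claim differs from $L_{k,j}$. For integers $b,m$ put
\[
A_{k,b}(m)=\max_{1\le i\le R}\ s_i(m-bR-i)\,1_{\{\text{link }(k,bR+i)\text{ is false}\}} .
\]
This vanishes unless $bR\le m<(b+2)R$, and it depends only on signs and claims from before time $mN_k$. Let $w_{k,b}(t)$ be $(-1)^{\lfloor2t/N_k\rfloor}$ for even $b$ and $(-1)^{\lfloor4t/N_k\rfloor}$ for odd $b$. With a gain $\Gamma$ to be chosen, define
\[
h=h_*+\sum_{k\ge0}h_k,\qquad h_*=\Gamma(-1)^tL_{0,\lfloor t/8\rfloor},\qquad
h_k=\frac1{\sqrt{N_k}}\sum_bw_{k,b}(t)\,A_{k,b}(\lfloor t/N_k\rfloor).
\]
At most two values of $b$ contribute to $h_k$, and the earlier one involves only the amplitudes $\sqrt{8\eta/\ell}$. Hence $|h_k|\le G/\sqrt{MN_k}$, and $h$ is continuous. Assumption \ref{as} follows.

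The function $h$ is unchanged when all the $\xi$'s are reversed. So under any prior invariant under that reversal, every policy has average cost $\frac12$.

\subsection{Roughness of the sensor}

Suppose that two states agree in their first $n\ge16$ digits. Then their values of $h_*$ agree. A link that enters $h_k$ through $s_i(\ell)$ is determined, with its claim, by the first $(\ell+2)N_k$ digits. So levels with $(R+1)N_k\le n$ contribute no difference. Levels with $2N_k>n$ contribute at most $\sum2G/\sqrt{MN_k}\le6G/\sqrt{Mn}$ in total.

At most one level has $2N_k\le n<(R+1)N_k$. At this level the decoded times agree. A link that affects the two maxima differently has $\ell\ge M$ and $(\ell+2)N_k>n$, so $\ell N_k>n/(1+2/M)$. This level therefore contributes at most $G\sqrt{(1+2/M)/n}$.

By \eqref{G}, $|h(x)-h(x')|^2\le8a_*/n$. Formula \eqref{gaussC} gives $\kappa\le a_*\log(1/\theta)$.

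\subsection{A controller that keeps the sign}

Start from a known state whose past clock symbols are correct, and continue the clock correctly.

Restrict each square wave $w_{k,b}$ to the slots $[mN_k,(m+1)N_k)$, $m\ge0$, and restrict $(-1)^t$ to the slots of length $8$. Distinct vectors obtained in this way are orthogonal. Indeed, those of equal period have disjoint supports, and a slower one is constant on each period of a faster one. Correlating $Y$ with the normalized vectors gives the controller
\[
\sqrt8\,\Gamma L_{0,j}+\text{noise},\qquad A_{k,b}(m)+\text{noise}\quad(b\ge0,\ bR\le m<(b+2)R).
\]
These identities hold pathwise, since each amplitude is constant on its slot. The noises are orthonormal projections of $V$. They are therefore independent standard Gaussians, independent of the $\xi$'s.

Define the \emph{evidence} for link $(k,j)$, $j\ge1$, recursively. For $k=0$ it is the measurement of $L_{0,j}$. For the link $L_{k+1,b+1}=\prod_{i=1}^RL_{k,bR+i}$, it consists of the evidence for the $R$ factors and the measurements of $A_{k,b}$. The evidence for $(k,j)$ is complete before time $(j+1)N_k$. The controller sends as its claim the more probable value of the link given this evidence, choosing $+1$ in a tie. All other claims are $+1$.

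At each level the pairs (link, evidence) are i.i.d., since they are the same function of disjoint sets of level-zero links and noises. Let $e\le\frac12$ be the conditional probability that a level-$k$ link is false, given its evidence. Put $Z_k=2E\sqrt{e(1-e)}$. Then $Ee\le Z_k/2$ and $Z_0=e^{-4\Gamma^2}$.

Condition on the evidence for the $R$ factors of a link. The set $F$ of false factors has a product law $\nu$, and the parity of $|F|$ determines the link. Given $F$, the measurements of $A_{k,b}$ have a Gaussian density $\phi_F$. Subadditivity of the square root gives
\[
Z_{k+1}\le2\sum_{|F|\text{ even},\ |F'|\text{ odd}}E\sqrt{\nu(F)\nu(F')}\ \int\sqrt{\phi_F\phi_{F'}} .
\]
By independence, $E\sqrt{\nu(F)\nu(F')}\le(Z_k/2)^{|F\cup F'|}$. The only terms with $|F\cup F'|=1$ have $F=\emptyset$ and $F'=\{i\}$. Their affinities are the terms on the left of \eqref{BC}. Hence
\[
Z_{k+1}\le Z_k/4+4^RZ_k^2 .
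\]
Choose $\Gamma$ so that $Z_0\le\min(4^{-R-1},\eps/(2R))$. Then $Z_k\le2^{-k}Z_0$ for every $k$.

At a time $t\ge8$, put $t_k=N_k(\lfloor t/N_k\rfloor-1)_+$. This sequence is nonincreasing and eventually zero, and the sign to be guessed is $\xi_{t_0}$. Each interval $[t_{k+1},t_k]$ is tiled by at most $2R$ links of level $k$, all with complete evidence. The controller multiplies the known sign $\xi_0$ by its estimates of these links. Its probability of error is at most $\sum_kRZ_k\le2RZ_0\le\eps$. The optimal average cost from this initial state is thus at most $\eps$. \qed

\end{document}
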